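# Conjugate directions with exact line search: Existence of $d$-step termination for concave functions with a bounded optimal set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method with exact line search maximizes a strictly concave quadratic function of $d$ variables in at most $d$ iterations. We prove that the same bound can be attained for every concave function on $\mathbb{R}^d$ whose set of maximizers is nonempty and bounded. From any starting point, there exist real coefficients $\beta_i$ such that at most $d$ exact line searches along the directions $u^i=g^i+\beta_iu^{i-1}$ end at an exact maximizer. If the supergradient $g^i$ or the maximizer on a line is not unique, it must also be chosen suitably. For piecewise linear functions, the number of line searches is thus independent of the number of pieces. The proof uses a Borsuk–Ulam argument, and the bound $d$ is sharp. The result is an existence theorem. The coefficients may be negative, and for $d\ge2$ no deterministic rule that sees only the lines already searched can achieve a bound independent of the number of pieces.

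**Keywords:** Piecewise linear concave function, exact line search, radar method, conjugate gradient method, finite termination, Borsuk–Ulam theorem.

## 1 Introduction

We study how many exact line searches a direction following method needs in order to maximize a concave function of $d$ variables.

Our motivation is the radar method [Bel07a], an exact line search for piecewise linear concave (PLC) functions. It passes over break points instead of visiting them one by one, with the aim of making the number of iterations insensitive to the number of break points. In [Bel07b] it is combined with conjugate directions to maximize PLC functions of several variables. This raises the same question for the outer method: can conjugate directions and exact line searches reach a maximizer in a number of iterations that depends only on the dimension?

For strictly concave quadratic functions, $d$ iterations suffice by the theorem of Hestenes and Stiefel [HS52]. Variants of their method keep this property on some related classes, such as nonlinear scalings of a quadratic [BKK79] and conic functions [GN85].

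For general smooth functions, one keeps the recurrence $u^i=g^i+\beta_iu^{i-1}$ and selects a formula for $\beta_i$. The first such method is in [FR64], and [HZ06] surveys many others. Finite termination is then replaced by $d$-step quadratic convergence of the restarted method near a nondegenerate optimum [Coh72]. Worst-case instances for particular formulas are constructed in [NY83, DFST23].

For nondifferentiable functions, steepest ascent with exact line search may converge to a nonoptimal point. Conjugate subgradient methods avoid this failure [Wol75], but their analysis gives no bound in terms of $d$ alone.

We show that the recurrence itself is never an obstacle to termination in $d$ steps. For every finite concave function with a nonempty bounded optimal set, some choice of the coefficients and of the line search outputs ends at a maximizer after at most $d$ line searches (Theorem 2). For a differentiable strictly concave function, the coefficients are the only choice. Consequently, none of these functions is a hard instance for all conjugate gradient methods at once. To our knowledge, this was not known even for smooth strongly concave functions. Unlike the termination results cited above, ours gives no formula for the coefficients.

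The classical proof observes that $\mathbb{R}^d$ cannot contain $d+1$ nonzero orthogonal gradients. For a general function only one orthogonality survives, that of $g^i$ and $u^{i-1}$. We combine it with a second property of the exact line search: its result does not change when the direction is reversed. Together they allow a Borsuk–Ulam argument on the space of all coefficients. The parity method behind that argument is classical [Bar80, Mat03, Mus12].

Section 2 states the problem, and section 3 describes the method. Section 4 proves finite termination, together with versions for fewer than $d$ steps, for strongly monotone equations and for other search directions. Section 5 gives instances that show the limits of the result, and section 6 concludes.

## 2 Statement of the problem

We consider the problem

$$f^*=\max_{x\in\mathbb{R}^d}f(x), \tag{1}$$

where $f:\mathbb{R}^d\to\mathbb{R}$ is concave and its set of maximizers is nonempty and bounded. Then $f$ is continuous and every set $\{x\mid f(x)\ge c\}$ is bounded [Roc70, Corollary 8.7.1]. Our main example is a PLC function

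$$f(x)=\min_{1\le l\le m}r_l(x),\qquad r_l(x)=c_l\cdot x+b_l .$$

**Definition 1** A vector $g$ is a *supergradient* at $x$, written $g\in\partial f(x)$, if $f(y)\le f(x)+g\cdot(y-x)$ for all $y$.

For a PLC function, $\partial f(x)$ is the convex hull of the vectors $c_l$ of the *active* pieces, that is, those with $r_l(x)=f(x)$.

**Definition 2** An *output of the exact line search* from $x$ along $u\ne0$ is a pair $(y,g)$ such that

$$y\in x+\mathbb{R}u,\qquad g\in\partial f(y),\qquad g\cdot u=0.$$

The point $y$ then maximizes $f$ on the line. Conversely, every maximizer on the line has such a supergradient [Roc70, Theorem 23.9].

The radar method produces this pair. It stops at a point where two pieces $r_p$ and $r_q$ are active, with slopes $s_p=c_p\cdot u>0\ge s_q=c_q\cdot u$. One may take $g=(s_pc_q-s_qc_p)/(s_p-s_q)$.

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. An *axis* is a one-dimensional linear subspace. The set of axes has the usual topology of projective space.

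## 3 The conjugate supergradient method

The method is the nonlinear conjugate gradient method with its coefficients left free.

**Conjugate supergradient method**

Step 1. *Initialization:* Take $x^0\in\mathbb{R}^d$ and a vector $g^0\neq0$. Set $u^0=g^0$ and $i=1$.

Step 2. *Exact line search:* Let $(x^i,g^i)$ be an output of the exact line search from $x^{i-1}$ along $u^{i-1}$.

Step 3. *Stopping criterion:* If $g^i=0$, stop. The point $x^i$ solves (1).

Step 4. *New direction:* Choose $\beta_i\in\mathbb{R}$ and set
$$u^i=g^i+\beta_iu^{i-1}. \tag{2}$$
Increase $i$ by one and return to Step 2.

**Definition 3** A *run of length $j$* is a sequence $(x^0,g^0),\dots,(x^j,g^j)$ that the method can generate. It performs $j$ line searches.

**Remark 1** a) Normally $g^0$ is a supergradient at $x^0$. Finite termination will hold for any first direction.

b) Since $g^i\cdot u^i=\|g^i\|^2>0$, no direction is zero. Each line contains the previous iterate, so the values $f(x^i)$ never decrease.

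c) If $f$ is differentiable and strictly concave, Step 2 has a unique output. A run is then determined by its start and its coefficients. The choice $\beta_i=\|g^i\|^2/\|g^{i-1}\|^2$ gives the method of [FR64].

It is convenient to allow $\beta_i=\infty$, which means searching the same line again.

**Definition 4** A *chain of length $j$* consists of pairs $(x^0,g^0),\dots,(x^j,g^j)$ and axes $L^0,\dots,L^{j-1}$, with $L^0=\mathbb{R}g^0$, such that

$$x^i\in x^{i-1}+L^{i-1},\quad g^i\in\partial f(x^i),\quad g^i\perp L^{i-1}\qquad(1\le i\le j), \tag{3}$$

$$g^i\ne0,\quad L^i\subset L^{i-1}+\mathbb{R}g^i\qquad(1\le i<j). \tag{4}$$

The pair $(x^0,g^0)$ alone is both a run and a chain of length $0$.

**Lemma 1** *The last pair of a chain of length $j$ is the last pair of a run of length at most $j$ with the same start.*

**Proof:** Suppose that $L^i=L^{i-1}$ for some $1\le i<j$. Then $x^{i+1}\in x^{i-1}+L^{i-1}$, so deleting $x^i$, $g^i$ and $L^i$ leaves a chain with the same last pair. We may therefore assume that consecutive axes are different.

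If $u^{i-1}$ spans $L^{i-1}$, every other axis in the plane $L^{i-1}+\mathbb{R}g^i$ is spanned by a vector of the form (2). By induction, the pairs of the chain form a run. ■

## 4 Convergence issues

The idea is visible for a smooth strongly concave function of three variables, with maximizer $x^*$. Rotate the second direction $u^1$ through half a turn in the plane spanned by $u^0$ and $g^1$. The line searched returns to its initial position, so $x^2$ and $g^2$ return to their initial values, while $u^1$ is reversed. Hence

$$\det(x^*-x^2,\;u^1,\;g^2)$$

vanishes at some moment. At that moment either $g^2=0$, or $x^*$ lies in the plane in which the third line can be chosen.

In higher dimensions several conditions must hold at once. We first prove the topological lemma that replaces the intermediate value theorem.

### 4.1 The space of coefficients

Fix $k\ge1$, and let $e_0,\dots,e_k$ be the unit vectors of $\mathbb{R}^{k+1}$. Let $M$ be the set of tuples $\lambda=(\lambda_0,\dots,\lambda_k)$ of axes of $\mathbb{R}^{k+1}$ such that

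$$\lambda_0=\mathbb{R}e_0,\qquad \lambda_i\subset\lambda_{i-1}+\mathbb{R}e_i\quad(1\le i\le k). \tag{5}$$

The axis $\lambda_i$ will record how the $i$-th direction is composed from $g^0,\dots,g^i$.

By induction, $\lambda_i\subset\operatorname{span}(e_0,\dots,e_i)$. Thus $\lambda_{i-1}+\mathbb{R}e_i$ is always a plane. It depends smoothly on $\lambda_{i-1}$, and its axes form a circle. So $M$ is obtained from a point by forming a smooth circle bundle $k$ times, and it is a compact $k$-dimensional manifold without boundary.

We also use its double cover

$$N=\{(\lambda,a)\mid\lambda\in M,\ a\in\lambda_k,\ \|a\|=1\}.$$

A map $\Phi:N\to\mathbb{R}^k$ is *odd* if $\Phi(\lambda,-a)=-\Phi(\lambda,a)$.

We need the following standard consequence of the homotopy invariance of intersection numbers modulo 2 [GP74, Chapter 2, §4]. *In a smooth vector bundle of rank $k$ over a compact $k$-manifold without boundary, all smooth sections transverse to the zero section have the same number of zeros modulo 2.*

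**Lemma 2** *Every continuous odd map $\Phi:N\to\mathbb{R}^k$ has a zero.*

**Proof:** Odd maps correspond to sections of the rank $k$ bundle over $M$ obtained from $N\times\mathbb{R}^k$ by identifying $(\lambda,a,y)$ with $(\lambda,-a,-y)$. A zero of the section corresponds to a pair of zeros $(\lambda,\pm a)$ of the map.

Let $(\lambda,a)\in N$ with $a=(a_0,\dots,a_k)$. By (5) and downward induction, the truncated vector $(a_0,\dots,a_i,0,\dots,0)$ belongs to $\lambda_i$. If $a_0\ne0$, this vector spans $\lambda_i$. Conversely, the truncations of any unit vector with $a_0\neq0$ span a tuple in $M$, which depends smoothly on that vector. Hence $(\lambda,a)\mapsto a$ is a diffeomorphism between the open subsets of $N$ and of the unit sphere defined by $a_0\ne0$.

Now consider the odd map

$$\Psi(\lambda,a)=(a_1,\dots,a_k).$$

It vanishes exactly when $a=\pm e_0$. By the previous paragraph, this gives one pair of points of $N$, and $\Psi$ is a local diffeomorphism at both. The corresponding section is therefore transverse and has exactly one zero.

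Suppose that $\Phi$ has no zero. Approximate it uniformly by a smooth map and take the odd part of the approximation. Since $N$ is compact, a close enough approximation gives a smooth odd map without zeros. Its section is transverse and has no zeros, which contradicts the parity of $\Psi$. ■

### 4.2 The smooth case

In this subsection we do not need an objective function. Let $G:\mathbb{R}^d\to\mathbb{R}^d$ be continuous and satisfy, for some $\mu>0$,

$$(G(x)-G(y))\cdot(x-y)\le-\mu\|x-y\|^2\qquad\text{for all }x,y. \tag{6}$$

The gradient of a smooth strongly concave function is an example. Runs and chains for $G$ are defined as before, with $g^i=G(x^i)$ in place of $g^i\in\partial f(x^i)$ for $i\geq1$. Lemma 1 remains valid.

**Lemma 3** *For every point $x$ and axis $L$ there is a unique point $S(x,L)\in x+L$ at which $G$ is orthogonal to $L$. The map $S$ is continuous.*

**Proof:** Let $v$ be a unit vector of $L$ and let $\varphi(t)=G(x+tv)\cdot v$. By (6), $\varphi(t)-\varphi(s)\le-\mu(t-s)$ for $t>s$. Thus $\varphi$ has a unique zero, and $\|S(x,L)-x\|\le\|G(x)\|/\mu$.

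If $(x_n,L_n)\to(x,L)$, the points $S(x_n,L_n)$ are therefore bounded. Each of their limit points lies on $x+L$, and $G$ is orthogonal to $L$ there. By uniqueness, they converge to $S(x,L)$. ■

**Proposition 1** *Let $G$ be continuous and satisfy (6), let $x^0\in\mathbb{R}^d$ and $g^0\ne0$, and let $W$ be a subspace of dimension $k\ge1$. There is a chain for $G$, starting at $(x^0,g^0)$, of length $j\le k$ such that*

$$\|g^j\|\le\sqrt{k+1}\;\operatorname{dist}(g^j,W). \tag{7}$$

**Proof:** Suppose the contrary. Then the last vector of every chain of length $j\le k$ is nonzero and satisfies

$$\operatorname{dist}\left(\frac{g^j}{\|g^j\|},W\right)<\frac1{\sqrt{k+1}}. \tag{8}$$

a) We first construct continuous functions $x^i$, $g^i$ and $L^i$ of $\lambda\in M$, for $i=0,\dots,k$. For each $\lambda$, the data up to $(x^i,g^i)$ will form a chain of length $i$. We write $w^i=g^i/\|g^i\|$ and, for $a\in\operatorname{span}(e_0,\dots,e_i)$,

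$$A_\lambda a=a_0w^0(\lambda)+\dots+a_iw^i(\lambda).$$

We will also have

$$\|A_\lambda a\|=\|a\|\quad\text{for all }a\in\lambda_i,\qquad L^i(\lambda)=A_\lambda\lambda_i. \tag{9}$$

For $i=0$ we take the constants $x^0$, $g^0$ and $\mathbb{R}g^0$. Assume that the construction is complete up to $i-1$, and set

$$x^i=S(x^{i-1},L^{i-1}),\qquad g^i=G(x^i).$$

These functions are continuous by Lemma 3, and they extend the chain to length $i$. By our assumption $g^i$ never vanishes, so $w^i$ is continuous.

By (5), every $a\in\lambda_i$ can be written as $a=a'+a_ie_i$ with $a'\in\lambda_{i-1}$. The vector $A_\lambda a'$ lies in $L^{i-1}$, which is orthogonal to $w^i$. Therefore

$$\|A_\lambda a\|^2=\|A_\lambda a'\|^2+a_i^2=\|a'\|^2+a_i^2=\|a\|^2.$$

It follows that $L^i=A_\lambda\lambda_i$ is an axis. It depends continuously on $\lambda$ and is contained in $L^{i-1}+\mathbb{R}g^i$. This completes the induction.

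b) Let $P$ be the orthogonal projection onto $W$. The map

$$\Phi(\lambda,a)=PA_\lambda a$$

is continuous and odd on $N$, and takes its values in the $k$-dimensional space $W$. By Lemma 2 it vanishes at some $(\lambda,a)$. At that point $A_\lambda a=(I-P)A_\lambda a$. Using (9), (8) and the Cauchy–Schwarz inequality,

$$1=\|A_\lambda a\|\le\sum_{i=0}^k|a_i|\operatorname{dist}(w^i,W)<\frac1{\sqrt{k+1}}\sum_{i=0}^k|a_i|\le1,$$

which is a contradiction. ■

**Corollary 1** *If $G$ is continuous and satisfies (6), then from every start some run of length at most $d$ ends at the zero of $G$.*

**Proof:** Apply Proposition 1 with $W=\mathbb{R}^d$, and then Lemma 1. ■

**Remark 2** One free scalar per iteration is not enough by itself. Let $J$ be the rotation of the plane through a right angle, and let $G(x)=-x+Jx$, which satisfies (6). For all $t\in\mathbb{R}$,

$$\|x+tG(x)\|^2=\big((1-t)^2+t^2\big)\|x\|^2\ge\|x\|^2/2.$$

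So the iteration $x^{i+1}=x^i+t_iG(x^i)$ never reaches the solution from $x^0\neq0$, whatever its step lengths.

### 4.3 Finite termination for concave functions

The bound in Proposition 1 involves neither $\mu$ nor a smoothness constant. This allows us to pass to a nonsmooth limit.

**Theorem 1** *Let $f:\mathbb{R}^d\to\mathbb{R}$ be concave, with a nonempty bounded set of maximizers. Let $x^0\in\mathbb{R}^d$ and $g^0\ne0$, and let $W$ be a subspace of dimension $k\ge1$. There is a run starting at $(x^0,g^0)$, of length $j\le k$, that satisfies (7).*

**Proof:** By Lemma 1 it is enough to find a chain. We may assume that $g^0$ does not already satisfy (7).

a) *Smoothing.* Let $\rho$ be a smooth even probability density supported in the unit ball, and define

$$f_n(x)=\int f(x+y/n)\rho(y)\,dy-\frac{\|x\|^2}{n}.$$

Each $f_n$ is smooth, and its gradient satisfies (6) with $\mu=2/n$. The functions $f_n$ converge to $f$ uniformly on bounded sets, and $f_n\le f$ by Jensen's inequality.

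Proposition 1 gives, for each $n$, a chain $(x_n^i,g_n^i,L_n^i)$ for $\nabla f_n$ that starts at $(x^0,g^0)$ and satisfies (7). After passing to a subsequence, all these chains have the same length $j$, with $1\le j\le k$.

b) *Compactness.* The point $x_n^i$ maximizes $f_n$ on a line through $x_n^{i-1}$. Hence, for large $n$,

$$f(x_n^i)\ge f_n(x_n^i)\ge f_n(x^0)\ge f(x^0)-1,$$

so the points $x_n^i$ are bounded. For $i\ge1$, concavity gives

$$\|g_n^i\|\le f_n(x_n^i)-\min_{\|y\|\le1}f_n(x_n^i+y),$$

so the vectors $g_n^i$ are bounded as well.

Let $v_n^i$ be a unit vector of $L_n^i$. Along a further subsequence,

$$x_n^i\to x^i,\qquad g_n^i\to g^i,\qquad v_n^i\to v^i$$

for all the indices concerned. Put $L^i=\mathbb{R}v^i$.

c) *The limit.* The relations $x^i\in x^{i-1}+L^{i-1}$ and $g^i\perp L^{i-1}$ hold by continuity. Taking limits in

$$f_n(y)\le f_n(x_n^i)+g_n^i\cdot(y-x_n^i)$$

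shows that $g^i\in\partial f(x^i)$. This proves (3).

For $1\le i<j$, the vector $v_n^i$ lies in the plane spanned by the orthogonal vectors $v_n^{i-1}$ and $g_n^i$. Thus

$$v_n^i=(v_n^i\cdot v_n^{i-1})\,v_n^{i-1}+\frac{v_n^i\cdot g_n^i}{\|g_n^i\|^2}\,g_n^i.$$

If $g^i\ne0$, this identity passes to the limit and gives (4) for that index.

There are now two cases. If some $g^i$ is zero, we cut the sequence at the first such index. The result is a chain whose last vector is zero, so it satisfies (7). Otherwise the whole limit is a chain of length $j$, and (7) holds by continuity. ■

**Theorem 2 (Finite termination)** *Let $f:\mathbb{R}^d\to\mathbb{R}$ be concave, with a nonempty bounded set of maximizers. For every starting point and every nonzero first direction, the coefficients and the line search outputs can be chosen so that the conjugate supergradient method stops at a maximizer of $f$ after at most $d$ line searches. If $f$ is differentiable and strictly concave, only the coefficients have to be chosen.*

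**Proof:** Take $W=\mathbb{R}^d$ in Theorem 1. Then (7) says that $g^j=0$. Since $g^0\ne0$, we have $1\le j\le d$ and $0\in\partial f(x^j)$. The last statement follows from Remark 1 c). ■

Fewer than $d$ line searches give a good approximation when the supergradients lie near a subspace of small dimension.

**Corollary 2** *In Theorem 1, let $g^0\in\partial f(x^0)$, and let $D$ be the diameter of $C=\{x\mid f(x)\ge f(x^0)\}$. Suppose that every supergradient at a point of $C$ lies within distance $\delta$ of $W$. Then some run of length $j\le k$ satisfies*

$$f^*-f(x^j)\le\sqrt{k+1}\,\delta D.$$

*For a PLC function, it is enough that every vector $c_l$ lies within distance $\delta$ of $W$.*

**Proof:** Let $x^*$ be a maximizer. Both $x^*$ and $x^j$ belong to $C$, so $f^*-f(x^j)\le g^j\cdot(x^*-x^j)\le\|g^j\|D$. Now apply (7). The last statement holds because the distance to $W$ is a convex function. ■

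### 4.4 Other directions and constraints

The gradient can be replaced by any continuous feasible ascent direction. Let $K$ be either $\mathbb{R}^d$, or a compact convex set with nonempty interior whose boundary contains no segment. Let $f$ be continuously differentiable and strongly concave on $\mathbb{R}^d$, and let $x^*$ be its maximizer on $K$.

**Theorem 3** *With $K$ and $f$ as above, let $p:K\setminus\{x^*\}\to\mathbb{R}^d$ be continuous and satisfy*

$$x+p(x)\in K,\qquad\nabla f(x)\cdot p(x)>0. \tag{10}$$

*For every $x^0\in K\setminus\{x^*\}$ there are real coefficients $\beta_i$ such that the iteration*

$$u^0=p(x^0),\qquad x^i=\arg\max\{f(x)\mid x\in K\cap(x^{i-1}+\mathbb{R}u^{i-1})\},\qquad u^i=p(x^i)+\beta_iu^{i-1}$$

*reaches $x^*$ after at most $d$ line searches.*

**Proof:** a) For $x\in K$, let $S(x,L)$ be the unique maximizer of $f$ on $K\cap(x+L)$. We show that $S$ is continuous.

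Let $(x_n,L_n)\to(x,L)$. The points $S(x_n,L_n)$ are bounded, because their values are at least $f(x_n)$. Any limit point $y$ lies in $K\cap(x+L)$.

If $x+L$ meets the interior of $K$, every point of $K\cap(x+L)$ is a limit of points of $K\cap(x_n+L_n)$. Hence $y=S(x,L)$. Otherwise $K\cap(x+L)$ is a convex subset of the boundary, so it is a single point, and again $y=S(x,L)$.

b) Consider the sequences given by

$$L^0=\mathbb{R}p(x^0),\qquad x^i=S(x^{i-1},L^{i-1}),\qquad L^i\subset L^{i-1}+\mathbb{R}p(x^i).$$

Suppose that none of them reaches $x^*$ within $d$ steps. Then $p(x^i)\notin L^{i-1}$ for $1\le i\le d$. Otherwise, by (10), a short step along $p(x^i)$ would give a better feasible point on the line just searched.

Repeat construction a) in the proof of Proposition 1, with $k=d$ and $w^i=p(x^i)$. In place of (9), we show by induction that $A_\lambda$ is injective on $\lambda_i$. Let $a=a'+a_ie_i$ with $a'\in\lambda_{i-1}$, and suppose that

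$$A_\lambda a'+a_ip(x^i)=0.$$

Since $A_\lambda a'\in L^{i-1}$ and $p(x^i)\notin L^{i-1}$, we get $a_i=0$, and then $a'=0$. So each $L^i=A_\lambda\lambda_i$ is again an axis that depends continuously on $\lambda$.

The map $(\lambda,a)\mapsto A_\lambda a$ is now a continuous odd map from $N$ to $\mathbb{R}^d$ without zeros. This contradicts Lemma 2.

Some sequence therefore reaches $x^*$ within $d$ steps. Deleting repeated axes, as in Lemma 1, gives finite coefficients. ■

Theorem 3 applies to the gradient projection direction and, for compact $K$, to the Frank–Wolfe direction. It also applies to Newton's direction when $K=\mathbb{R}^d$ and $f$ is twice continuously differentiable.

## 5 Worst-case instances

We give three PLC constructions that show the limits of Theorem 2.

### 5.1 An instance that needs $d$ line searches

The construction is the usual one in which each iteration reveals one new coordinate [NY83]. Subscripts of $x$ denote coordinates.

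**Proposition 2** *Let*

$$f(x)=\min_{1\le l\le d}\min\{x_l+l,\;2d-x_l\},$$

*let $x^0=0$, and let $g^0$ be the unique supergradient at $x^0$. No run reaches a maximizer in fewer than $d$ line searches.*

**Proof:** Let $E_i$ be the set of vectors whose coordinates after the $i$-th are zero. Take $x\in E_i$ with $i<d$. The piece $x_{i+1}+(i+1)$ shows that $f(x)\le i+1\le d$.

Both pieces with an index $l>i+1$ exceed $i+1$ at $x$, so they are inactive. Hence $\partial f(x)\subset E_{i+1}$. By induction, every run has $x^i\in E_i$ and $u^i\in E_{i+1}$ for $i<d$.

Thus $f(x^i)\le d$ for $i<d$. However, the point with coordinates $x_l=d-l/2$ has value $d+1/2$. ■

### 5.2 An instance that needs a negative coefficient

Consider

$$f(x)=\min\{6x_1,\;x_1+3x_2+1,\;5-x_1+x_2,\;6-x_2\}.$$

The last three pieces are active at $(1,1)$, and the convex hull of their gradients contains the origin in its interior. So $(1,1)$ is the unique maximizer.

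Start at $x^0=(0,0)$, where $g^0=(6,0)$. The first line search has the unique output $x^1=(2,0)$, $g^1=(0,2)$. The second direction is $(6\beta_1,2)$, and its line contains $(1,1)$ only if $\beta_1=-1/3$. Theorem 2 is therefore false if the coefficients are required to be nonnegative.

### 5.3 Instances that need global information

Consider a deterministic rule that chooses each new line from the information collected so far. It is told the active pieces at $x^0$. After each search, it is told every piece that is active somewhere on the line searched. The next argument is a resisting oracle in the sense of [NY83].

**Proposition 3** *Let $d\ge2$ and $n\ge1$. For every such rule there is a PLC function with at most $2d(n+1)$ pieces and a unique maximizer, such that none of the first $n$ lines contains the maximizer.*

**Proof:** Choose $z^0\ne x^0$, and set $f_0(x)=-\|x-z^0\|_\infty$ and $h_0=f_0(x^0)$. We construct PLC functions $f_i\le f_0$, each with a unique maximizer, and numbers $h_i<\max f_i$. They will have the following property: the set $\{f_i\le h_i\}$ contains $x^0$ and the first $i$ lines that the rule chooses for $f_i$.

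Given $f_i$, let $\ell$ be the next line chosen. The set $\{f_i>h_i\}$ is open and nonempty, so it contains a point $z\notin\ell$. Take $h$ with $h_i<h<f_i(z)$, and put

$$q(x)=h-\varepsilon\|x-z\|_\infty.$$

Since $f_i\le f_0$, there is $R>0$ such that $f_i(x)<h-\frac12\|x-z\|_\infty$ whenever $\|x-z\|_\infty\ge R$. Choose $0<\varepsilon<\min\{1/2,(h-h_i)/R\}$. Then $q>f_i$ when $\|x-z\|_\infty\ge R$, and $q>h_i$ elsewhere. In particular, $q>f_i$ on $\{f_i\le h_i\}$.

Let $f_{i+1}=\min\{f_i,q\}$. Its $2d$ new pieces are inactive at $x^0$ and on the first $i$ lines. The rule therefore chooses the same first $i+1$ lines for $f_{i+1}$ as for $f_i$.

The unique maximizer of $f_{i+1}$ is $z$, with value $h$. Since $z\notin\ell$, the number

$$h_{i+1}=\max\Big\{h_i,\ \max_{x\in\ell}f_{i+1}(x)\Big\}$$

is smaller than $h$. This completes the induction, and $f_n$ is the required function. ■

## 6 Conclusions

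We have shown that conjugate directions with exact line search can maximize, in at most $d$ iterations, any finite concave function on $\mathbb{R}^d$ with a nonempty bounded optimal set. The bound is the same as for quadratic functions. It is sharp, and it does not depend on smoothness, conditioning or the number of break points.

On the theoretical side, the proof uses few properties of the exact line search. After smoothing, its output varies continuously, ignores the orientation of the line, and supplies a vector transversal to that line. For this reason the argument also covers continuous strongly monotone equations and, for smooth strongly concave functions, other ascent directions and strictly convex feasible sets.

On the practical side, the theorem is not an algorithm. By Proposition 3, coefficients that always achieve the bound must use information about $f$ away from the lines already searched. We do not know whether they can be computed in time polynomial in $d$ and the input size when the pieces are given explicitly. We also leave open whether a bound depending only on $d$ holds for nonnegative coefficients, for feasible iterates in a polytope, or for the plain supergradient method with free step lengths.
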